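\documentclass[a4paper,10pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\fr}{\mathrm{frac}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fl}{\mathcal{F}_\lambda}
\newcommand{\prob}{\mathsf{prob}}

\begin{document}

\title{The Rate Exponent $3/4$: Tight Lipschitz and Grid-Size Bounds for CTMC Acceptance Probabilities on Deterministic Timed Automata with a Fixed Number of Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how finely the clock space must be resolved in order to approximate the probability that a continuous-time Markov chain (CTMC) is accepted by a deterministic timed automaton (DTA). We fix the number $k$ of clocks and a bound on the guard constants, and take the worst case over all such DTA, with any number of locations, and all CTMCs with exit rates at most $\lambda$. For $k\ge2$, the optimal Lipschitz constant at a fixed distance from the region boundaries is $\Theta(\lambda^{3/4})$, and the smallest grid to which clock valuations can be rounded with error $\epsilon<1/4$ has $\Theta((\lambda^{3/4}/\epsilon)^k)$ points. For $k\ge1$ and fixed error $\epsilon<1/2$, the least dimension of a linear approximation space and the least number of bits of an arbitrary representation are both $\Theta(\lambda^{(3k-1)/4})$. The lower bounds come from automata that copy a time interval repeatedly and measure every copy. The upper bounds come from a random time change that follows the resets of the automaton.
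\end{abstract}

\section{Introduction}

Continuous-time Markov chains (CTMCs) are a standard model of systems with random delays, and deterministic timed automata (DTA)~\cite{AD} express real-time requirements on their paths. Verification asks for the probability that a path is accepted. This probability is a function of the initial clock valuation, and numerical methods replace the function by finitely many numbers. In this paper we determine how many numbers are needed when the exit rates are large.

Donatelli \emph{et al.}~\cite{DHS} gave an algorithm for one-clock DTA. Chen \emph{et al.}~\cite{CHKM} characterized the acceptance probability for any number of clocks by integral equations, and Barbot \emph{et al.}~\cite{BCHKM} proposed a discretization. Fu~\cite{Fu} proved the first error bound for the multi-clock case. He showed that with $k$ clocks, guard constants at most $T$ and exit rates at most $\lambda$, the acceptance probability is Lipschitz continuous with constant $k\lambda Te^{\lambda T}$, and he deduced the convergence of a finite difference scheme on an equidistant grid. He also suggested refining the scheme by zone-based techniques. Later, Feng \emph{et al.}~\cite{FKLXZ} gave a numerical algorithm based on ordinary differential equations. We know of no published lower bound on the Lipschitz constant or on the size of a discretization.

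Two answers suggest themselves. The chain can jump about $\lambda$ times per time unit, which points to the mesh width $\lambda^{-1}$. On the other hand, the number of jumps fluctuates by about $\lambda^{1/2}$, as is familiar from uniformization~\cite{FG}, and this points to the mesh width $\lambda^{-1/2}$. With two or more clocks the answer is $\lambda^{-3/4}$. For example, suppose that two clocks differ by $g$, and reset each of them at the first jump after it exceeds $1$. The automaton then obtains a new copy of the interval of length $g$ in every time unit. Counting the jumps in $r$ copies estimates $g$ with variance about $g/(\lambda r)$. Every reset is late by about $1/\lambda$, so the copies deteriorate, which adds a variance of about $r/\lambda^2$. The best choice of $r$ gives the precision $g^{1/4}\lambda^{-3/4}$. Most of our work goes into proving that no DTA with a fixed number of clocks does better, however long it runs.

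We obtain three results. In each of them $k$ and $T$ are fixed, $\lambda\ge1$, and the numbers of states and locations are unrestricted.
\begin{itemize}\itemsep0pt
\item For $k\ge2$ and $\delta\le1/(k+2)$, the optimal Lipschitz constant on the $\delta$-separated valuations of an open region is $\Theta(\min\{\lambda,\lambda^{3/4}\delta^{-1/4}\})$ (Theorem~\ref{thm:lip}).
\item For $k\ge2$ and $\epsilon<1/4$, the smallest grid with rounding error $\epsilon$ has $\Theta((\lambda^{3/4}/\epsilon)^k)$ points (Theorem~\ref{thm:grid}). Equidistant grids need $\Theta((\lambda/\epsilon)^k)$ points.
\item For $k\ge1$ and fixed $\epsilon<1/2$, the best linear approximation space has dimension $\Theta(\lambda^{(3k-1)/4})$, and the best encoding of any kind has $\Theta(\lambda^{(3k-1)/4})$ bits (Theorem~\ref{thm:dim}). The latter bound also applies to zones or meshes that are adapted to the input.
\end{itemize}
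The lower bounds use a one-state CTMC, the guard constant $1$, and automata whose size grows with $\lambda$. The upper bounds concern the size of an approximation. They do not bound the time needed to compute it.

Several of our tools have earlier sources. Separated valuations are due to Br\'azdil \emph{et al.}~\cite{BKKKR}. The invariance of timed automata under increasing bijections that commute with integer shifts is used, for instance, by Boja\'nczyk and Lasota~\cite{BL}. Perturbing a jump process and compensating by a change of measure goes back to Bismut~\cite{Bis} and, for jump times, to Carlen and Pardoux~\cite{CP}. What we add is a time change that dies out although the automaton keeps copying it into its clocks. The balance of two variances in the example resembles that in the Kalman--Bucy filter~\cite{KB}. The number of bits is the $\epsilon$-entropy of Kolmogorov and Tikhomirov~\cite{KT}, and we bound it from below by the usual method of shattering with a margin~\cite{KS}. Asarin \emph{et al.}~\cite{ADDJ} apply $\epsilon$-entropy to sets of timed words, whereas we apply it to a class of functions.

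Section~2 fixes the notation. Section~3 proves the continuity estimate, and Section~4 constructs the measuring automaton. Section~5 combines the two into the bounds on Lipschitz constants and grids. Section~6 treats arbitrary representations, and Section~7 concludes.

Throughout, $k,T\ge1$ are integers, $\lambda\ge1$ is real, and $\mu:=\lambda T$. The constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $k$ and $T$, unless we say otherwise.

\section{Preliminaries}

\subsection{Continuous-Time Markov Chains}

\begin{definition}
A \emph{CTMC} consists of a finite set $S$ of states, a stochastic matrix $\mathbf{P}$ on $S$, exit rates $E:S\to\mathbb{R}_{>0}$ and a labelling of $S$ by letters. In state $s$ it waits for an exponentially distributed time with rate $E(s)$ and then jumps to $u$ with probability $\mathbf{P}(s,u)$. Jumps with $u=s$ are allowed.
\end{definition}

If all exit rates are at most $\lambda$, we generate the paths by uniformization. Let $\Pi\subseteq(0,\infty)$ be a Poisson process with rate $\lambda$. Its points are called \emph{events}. At an event, the chain in state $s$ jumps with probability $E(s)/\lambda$ and does nothing otherwise. Let $U$ be the sequence whose $n$-th entry records whether the $n$-th event is a jump, and the state after it. Then $U$ is independent of $\Pi$, and $(\Pi,U)$ determines the path.

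We use two standard facts on Poisson processes~\cite{Bre}.
\begin{itemize}\itemsep0pt
\item[(P1)] On a bounded interval, the Poisson process with bounded positive intensity $\lambda\rho(t)$ has relative entropy $\lambda\int(\rho\ln\rho-\rho+1)\,\mathrm{d}t$ with respect to the one with intensity $\lambda$.
\item[(P2)] If $H$ is a left-continuous $\{0,1\}$-valued process adapted to $\Pi$, and $D:=\int_0^\infty H(t)\,\mathrm{d}t$ has finite mean, then $\E\big[(\sum_{t\in\Pi}H(t)-\lambda D)^2\big]=\lambda\,\E[D]$.
\end{itemize}
We also use the chain rule and the convexity of relative entropy, and Pinsker's inequality~\cite{Gray}. The latter says that the expectations of a $[0,1]$-valued function under two laws with relative entropy $c$ differ by at most $\sqrt{c/2}$.

\subsection{Deterministic Timed Automata}

Let $\mathcal{X}$ be a set of $k$ clocks. A \emph{valuation} is a map $\eta:\mathcal{X}\to\mathbb{R}_{\ge0}$. A \emph{guard} is a conjunction of constraints $x\bowtie c$, where $x\in\mathcal{X}$, ${\bowtie}\in\{<,\le,>,\ge\}$ and $c\in\{0,\dots,T\}$.

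\begin{definition}\cite{AD,CHKM}
A \emph{DTA} consists of a finite set of locations, some of which are final, and a finite set of rules $(q,a,\mathit{guard},X,q')$ with $X\subseteq\mathcal{X}$. For each location $q$, letter $a$ and valuation, exactly one rule that starts with $(q,a)$ has a satisfied guard.
\end{definition}

All clocks advance at unit speed. At each jump of the CTMC, the DTA reads the label of the state that is left and applies the enabled rule: it resets the clocks in $X$ and moves to $q'$. The run \emph{accepts} if it visits a final location. We may assume that final locations are never left. As in~\cite{Fu}, $\prob(s,q,\eta)$ is the probability of acceptance from state $s$, location $q$ and valuation $\eta$. It is convenient to regard $-\eta(x)$ as the \emph{initial reset time} of the clock $x$.

\begin{definition}
The class $\Fl$ consists of the functions $\eta\mapsto\prob(s,q,\eta)$ on $[0,T]^k$, for all CTMCs with exit rates at most $\lambda$, all DTA as above, and all $s$ and $q$.
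\end{definition}

The factor $e^{\lambda T}$ in the Lipschitz constant of~\cite{Fu} can be removed by an elementary coupling, for which we claim no novelty.

\begin{lemma}\label{lem:coupling}
Every $f\in\Fl$ satisfies $|f(\eta)-f(\eta')|\le k\mu\,\|\eta-\eta'\|_\infty$.
\end{lemma}
\begin{proof}
Run the DTA from $\eta$ and from $\eta'$ on the same path. Suppose that no event lies in the closed interval between $c-\eta(x)$ and $c-\eta'(x)$, for any clock $x$ and any $c\in\{1,\dots,T\}$. By induction the two runs use the same rules: a clock that has been reset has the same value in both, and any other clock satisfies the same constraints in both. The $kT$ intervals contain at most $kT\lambda\|\eta-\eta'\|_\infty$ events on average.
\end{proof}

\subsection{Regions and Gaps}

The \emph{position} of a clock $x$ under $\eta$ is $\fr(-\eta(x))$, where $\fr(t)=t-\lfloor t\rfloor$. A valuation in $[0,T]^k$ is \emph{generic} if its $k$ positions are nonzero and distinct. They then cut $[0,1]$ into $k+1$ intervals, called \emph{gaps}, whose lengths from left to right form the vector $\mathbf{g}(\eta)=(g_0,\dots,g_k)$.

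An \emph{open region} is the set of generic valuations with given integer parts and a given order of the positions. There are $k!\,T^k$ open regions, and their union is dense in $[0,T]^k$. The map $\mathbf{g}$ identifies each of them with the simplex $\Sigma_k$, where
\[
\Sigma_j:=\{(g_0,\dots,g_j)\in\mathbb{R}_{>0}^{j+1}\mid g_0+\dots+g_j=1\}.
\]
Following~\cite{BKKKR,Fu}, we call a generic valuation \emph{$\delta$-separated} if all its gaps have length at least $\delta$. A \emph{transfer of size $d$} changes a valuation within its open region by shortening one gap by $d$ and lengthening another by $d$.

\section{Time Changes and the Continuity Estimate}

In this section we compare the runs from two nearby valuations. We move the events so that both runs use the same rules, and we show that this changes the law of the events only slightly. Fix a CTMC with exit rates at most $\lambda$, a DTA, and an initial state and location.

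\subsection{Time Changes}

For $n\ge-1$, \emph{block $n$} is the time interval $[nT,(n+1)T)$.

\begin{definition}
A \emph{time change} is given by functions $v_n:[0,1]\to\mathbb{R}$, $n\ge-1$, that are $\frac12$-Lipschitz and vanish at $0$ and $1$. The functions $v_{-1}$ and $v_0$ are deterministic, and $v_n$ depends measurably on $U$ and $\Pi\cap[0,nT)$. The time change is the map $\psi$ with
\[
\psi(t):=t+v_n(\fr(t))\qquad\text{for $t$ in block $n$.}
\]
\end{definition}

Note that $\psi$ is increasing and maps every block onto itself.

Consider the run from a generic valuation $\eta$ on $(\Pi,U)$. For $n\ge0$, take the last reset time of each clock before $nT$, keep those that lie in block $n-1$, and let $M_n$ be the set of their fractional parts. Then $|M_n|\le k$, and $M_n$ is determined by $U$ and $\Pi\cap[0,nT)$. For $n\ge1$, every element of $M_n$ is the fractional part of an event in block $n-1$.

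\begin{lemma}\label{lem:run}
Let $\psi$ be a time change such that $\psi(-\eta(x))=-\eta'(x)$ for all clocks $x$, and $v_n=v_{n-1}$ on $M_n$ for all $n\ge0$. Then the run from $\eta'$ on $(\psi(\Pi),U)$ uses the same rules as the run from $\eta$ on $(\Pi,U)$.
\end{lemma}
\begin{proof}
We use induction over the events. Let $t$ be an event in block $n$, and let $b$ be the last reset time of some clock before $t$ in the run from $\eta$. By the induction hypothesis, the corresponding reset time in the other run is $\psi(b)$. It suffices to show that $t-b-c$ and $\psi(t)-\psi(b)-c$ have the same sign for all $c\in\{0,\dots,T\}$.

If $b<(n-1)T$, then both numbers are positive, because $\psi$ preserves the blocks. Otherwise, consider the map $\psi_n(u):=u+v_n(\fr(u))$ on $\mathbb{R}$. It is increasing and commutes with integer shifts, so $t-b-c$ and $\psi_n(t)-\psi_n(b)-c$ have the same sign. We have $\psi(t)=\psi_n(t)$. We also have $\psi(b)=\psi_n(b)$, since either $b$ lies in block $n$, or $b$ lies in block $n-1$ and $\fr(b)\in M_n$.
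\end{proof}

\begin{lemma}\label{lem:cost}
For every time change $\psi$ and every measurable $[0,1]$-valued function $\Phi$,
\[
\big|\E\,\Phi(\psi(\Pi),U)-\E\,\Phi(\Pi,U)\big|^2\le\frac{\mu}{2}\,\E\sum_{n\ge0}\int_0^1v_n'(u)^2\,\mathrm{d}u .
\]
\end{lemma}
\begin{proof}
Condition on $U$ and $\Pi\cap[0,nT)$. The part of $\psi(\Pi)$ in block $n$ is then a Poisson process with intensity $\lambda\cdot(\psi^{-1})'$. By (P1) and a change of variables, its relative entropy with respect to the process with intensity $\lambda$ is
\[
\lambda\int_{nT}^{(n+1)T}(\psi'-1-\ln\psi')\,\mathrm{d}t
=\mu\int_0^1\big(v_n'-\ln(1+v_n')\big)\,\mathrm{d}u\le\mu\int_0^1(v_n')^2\,\mathrm{d}u ,
\]
since $z-\ln(1+z)\le z^2$ for $|z|\le\frac12$. The earlier blocks of $\psi(\Pi)$ are functions of the conditioning data. By convexity, the bound remains true in expectation if we condition only on $U$ and these earlier blocks. The chain rule and Pinsker's inequality now give the claim for every $\Phi$ that depends only on $U$ and finitely many blocks. Any other $\Phi$ is a limit of such functions in $L^1$ of the sum of the two laws.
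\end{proof}

\subsection{The Continuity Estimate}

In Section~6 we will split the acceptance probability according to the first reset, so we prove the estimate with a weight. Let $\tau\in(0,\infty]$ be the first time at which a rule of the run resets a clock.

\begin{definition}
Fix an open region. A \emph{weight} $W$ is a measurable $[0,1]$-valued function of the following data: whether $\tau<T$ and, if so, the set of clocks reset at $\tau$, the index of the gap that contains $\fr(\tau)$, and the relative position of $\fr(\tau)$ in that gap (a number in $[0,1]$). For $\eta$ in the region, $f_W(\eta)$ is the expectation of $W\cdot\mathbf{1}\{\text{the run accepts}\}$ for the run from $\eta$.
\end{definition}

The weight $W=1$ gives the acceptance probability, and it is the only weight used before Section~6. Define
\[
\varphi(g):=4(\mu g)^{1/2}+6\sqrt{k}\,(\mu g)^{3/4},\qquad
d_\varphi(\mathbf{g},\mathbf{g}'):=\sum_i|\varphi(g_i)-\varphi(g_i')| .
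\]

\begin{proposition}\label{prop:main}
If $\eta$ and $\eta'$ lie in the same open region and $W$ is a weight, then
\[
|f_W(\eta)-f_W(\eta')|\le d_\varphi(\mathbf{g}(\eta),\mathbf{g}(\eta')) .
\]
\end{proposition}
\begin{proof}
Suppose first that $\eta'$ arises from $\eta$ by a transfer of size $d$ between gaps $i$ and $j$. Put $\Gamma:=1/g_i+1/g_j$ and assume that
\begin{equation}\label{eq:small}
d\,(\Gamma+2k\mu)\le\tfrac12 .
\end{equation}
Let $w:[0,1]\to\mathbb{R}$ be such that $u\mapsto u+w(u)$ maps every gap of $\eta$ affinely onto the corresponding gap of $\eta'$. Then $w(0)=w(1)=0$, $|w|\le d$, $|w'|\le d\Gamma$ and $\int_0^1(w')^2=d^2\Gamma$.

Taking $v_n=w$ for all $n$ would preserve the run, but at infinite cost in Lemma~\ref{lem:cost}. We therefore reduce $w$ to zero in $R$ steps, where the integer $R\ge1$ is chosen below. Near the points of $M_n$, a step is postponed until the automaton no longer remembers these points.

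\medskip\noindent\textbf{The time change.}
Let
\[
h_n(u):=\max\{0,\;1-2k\mu\cdot\mathrm{dist}(u,M_n)\}\qquad(u\in[0,1]),
\]
with $h_n=0$ if $M_n$ is empty. The function $h_n$ equals $1$ on $M_n$, and the set $\{h_n>0\}$ has measure at most $1/\mu$. We define integers $\ell_n$ and functions $B_n:[0,1]\to[0,1]$, starting with $\ell_0=R$ and $B_0=0$. Call block $n$ \emph{clean} if $B_n$ vanishes on $M_{n+1}$, and put
\[
(\ell_{n+1},B_{n+1}):=
\begin{cases}
(\ell_n,\ \min\{B_n,h_{n+1}\})&\text{if block $n$ is not clean,}\\
(\ell_n-1,\ h_{n+1})&\text{if block $n$ is clean and }\ell_n>0,\\
(0,\ 0)&\text{if block $n$ is clean and }\ell_n=0.
\end{cases}
\]
By induction, $0\le B_n\le h_n$, $0\le\ell_n+B_n\le R$, and $B_n$ is $2k\mu$-Lipschitz. In each of the three cases, $\ell_{n+1}+B_{n+1}=\ell_n+B_n$ on $M_{n+1}$. Now let
\[
v_{-1}:=w,\qquad v_n:=\frac{\ell_n+B_n}{R}\cdot w\quad(n\ge0).
\]
The function $v_n$ is determined by $M_1,\dots,M_n$, and almost everywhere
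\begin{equation}\label{eq:slope}
|v_n'|\le|w'|+\frac dR\,|B_n'| .
\end{equation}
By~\eqref{eq:small} this is at most $\frac12$. Hence the $v_n$ define a time change $\psi$, and $\psi$ satisfies the hypotheses of Lemma~\ref{lem:run}. Since $v_0=w$, it also preserves the data on which $W$ depends. Let $\Phi$ be the value of $W\cdot\mathbf{1}\{\text{the run accepts}\}$ for the run from $\eta'$, as a function of the events and of $U$. We obtain
\begin{equation}\label{eq:same}
f_W(\eta)=\E\,\Phi(\psi(\Pi),U),\qquad f_W(\eta')=\E\,\Phi(\Pi,U).
\end{equation}

\medskip\noindent\textbf{The cost.}
Block $n$ is clean whenever none of its events has its fractional part in $\{h_n>0\}$. Given $U$ and the earlier blocks, the number of such events is Poisson distributed with mean at most $\lambda T/\mu=1$. So every block is clean with conditional probability at least $1/e$. Block $0$ is always clean, and after $R$ further clean blocks all $v_n$ vanish. Thus the expected number of $n\ge0$ with $v_n\ne0$ is at most $1+eR\le4R$.

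Since $B_n$ vanishes outside $\{h_n>0\}$, we have $\int_0^1(B_n')^2\le(2k\mu)^2/\mu=4k^2\mu$. By~\eqref{eq:slope},
\[
\int_0^1(v_n')^2\le2d^2\Gamma+8k^2\mu d^2/R^2 .
\]
Lemma~\ref{lem:cost} and~\eqref{eq:same} give
\[
|f_W(\eta)-f_W(\eta')|^2\le d^2\big(4R\mu\Gamma+16k^2\mu^2/R\big).
\]
For $R:=\lceil2k\sqrt{\mu/\Gamma}\,\rceil$ the bracket is at most $4\mu\Gamma+16k\mu^{3/2}\Gamma^{1/2}$. Therefore
\begin{equation}\label{eq:local}
|f_W(\eta)-f_W(\eta')|\le d\big(2\mu^{1/2}\Gamma^{1/2}+4\sqrt k\,\mu^{3/4}\Gamma^{1/4}\big)\le d\big(\varphi'(g_i)+\varphi'(g_j)\big),
\end{equation}
where we used $\varphi'(g)=2\mu^{1/2}g^{-1/2}+\frac92\sqrt k\,\mu^{3/4}g^{-1/4}$.

\medskip\noindent\textbf{The general case.}
Any $\eta'$ in the region is reached from $\eta$ by finitely many transfers during which every gap changes monotonically. The gaps stay bounded away from zero along the way. Cut each transfer into small equal pieces, so that~\eqref{eq:small} holds for every piece, and add up~\eqref{eq:local}. As the pieces shrink, the resulting Riemann sums converge to $d_\varphi(\mathbf{g}(\eta),\mathbf{g}(\eta'))$.
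\end{proof}

Although $\varphi'$ is unbounded near $0$, the small gaps do not affect the order of the covering numbers of $d_\varphi$.

\begin{lemma}\label{lem:cover}
For $0\le j\le k$ and $0<\epsilon<1$, the simplex $\Sigma_j$ can be partitioned into $O((\lambda^{3/4}/\epsilon)^j)$ cells of $d_\varphi$-diameter at most $\epsilon$.
\end{lemma}
\begin{proof}
First partition $\Sigma_j$ according to the least index $m$ of a largest coordinate. Let $\mathbf{g},\mathbf{g}'$ lie in the same part, so that $g_m,g_m'\ge1/(k+1)$. The function $\varphi'$ is decreasing and $\varphi'(1/(k+1))\le\sqrt{k+1}\,\varphi'(1)$. Hence
\[
|\varphi(g_m)-\varphi(g_m')|\le\sqrt{k+1}\,\varphi'(1)\sum_{i\ne m}|g_i-g_i'|\le\sqrt{k+1}\sum_{i\ne m}|\varphi(g_i)-\varphi(g_i')| .
\]
It thus suffices to confine each of the $j$ numbers $\varphi(g_i)$, $i\ne m$, to an interval of length $\epsilon/(k+k\sqrt{k+1})$. These numbers lie in $[0,\varphi(1)]$, and $\varphi(1)=O(\lambda^{3/4})$.
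\end{proof}

\section{The Measuring Automaton}

In this section, and in all lower bounds below, the CTMC has one state with exit rate $\lambda$. So every event is a jump.

To \emph{renew} a clock means to reset it at each event at which its value exceeds $1$. Let $F(t):=\min(\Pi\cap(t+1,\infty))$. If a renewed clock has the initial reset time $a\in[-1,0]$, then its later reset times are $a_n:=F^n(a)$ for $n\ge1$. For $-1\le a\le b\le0$ and an integer $r\ge1$, define
\[
Z_r(a,b):=\sum_{n=1}^r\big|\Pi\cap(a_n,b_n]\big| ,\qquad\text{where }b_n:=F^n(b).
\]
We write $\|\cdot\|_2$ for the root mean square of a random variable.

\begin{lemma}\label{lem:estimate}
Let $1/\lambda\le\gamma\le1$, $r:=\lceil\sqrt{\lambda\gamma}\,\rceil$ and $\sigma:=4\gamma^{1/4}\lambda^{-3/4}$. If $-1\le a\le b\le0$ and $g:=b-a\le\gamma$, then
\[
\Big\|\frac{Z_r(a,b)}{\lambda r}-g\Big\|_2\le\sigma .
\]
\end{lemma}
\begin{proof}
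The map $F$ is non-decreasing and $a\le b\le F(a)$. Hence $a_n\le b_n\le a_{n+1}$ for all $n$, and the intervals $(a_n,b_n]$ are disjoint. This includes the case in which the two clocks are reset at the same event.

Put $a_0:=a$. Each $a_n+1$ is a stopping time, so by the strong Markov property the delays $a_{n+1}-a_n-1$ are independent and exponentially distributed with rate $\lambda$. Thus $a_n-a$ has mean $n+n/\lambda$ and variance $n/\lambda^2$. The same holds for $b_n-b$. Consequently $D:=\sum_{n=1}^r(b_n-a_n)$ has mean $rg$, and the triangle inequality gives
\[
\|D-rg\|_2\le\sum_{n=1}^r\frac{2\sqrt n}{\lambda}\le\frac{2r^{3/2}}{\lambda}.
\]
The indicator of $\bigcup_{n=1}^r(a_n,b_n]$ is left-continuous and adapted. By (P2), $\|Z_r(a,b)-\lambda D\|_2=\sqrt{\lambda rg}$. Since $\sqrt{\lambda\gamma}\le r\le2\sqrt{\lambda\gamma}$, we conclude that
\[
\Big\|\frac{Z_r(a,b)}{\lambda r}-g\Big\|_2\le\sqrt{\frac{g}{\lambda r}}+\frac{2\sqrt r}{\lambda}\le(1+2\sqrt2)\,\gamma^{1/4}\lambda^{-3/4}\le\sigma .\qedhere
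\]
\end{proof}

\begin{definition}
For $r\ge1$, the DTA $\mathcal{A}_r$ uses two clocks $x$ and $y$. Its locations are a rejecting sink and the integer triples $(i,j,c)$ with $0\le j\le i\le\min\{j+1,r\}$ and $-1\le c\le\lambda r$. The triples with $c=-1$ are final. In any other triple, an event has the following three effects, all conditions being evaluated before any change is made.
\begin{enumerate}\itemsep0pt
\item If $i>j$, then $c$ is decremented.
\item If $i<r$, and $i=0$ or $x>1$, then $x$ is reset and $i$ is incremented.
\item If $j<r$ and $y>1$, then $y$ is reset and $j$ is incremented.
\end{enumerate}
If the resulting triple is not a location, the automaton moves to the sink. The DTA $\mathcal{A}_0$ accepts if and only if $y<1$ holds at the first event.
\end{definition}

Let $\eta(y)=1-g$ with $g\in[0,1]$. Then $\mathcal{A}_0$ accepts with probability $1-e^{-\lambda g}$. The automaton $\mathcal{A}_r$ performs a threshold test on $g$.

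\begin{proposition}\label{prop:test}
Let $\gamma,r,\sigma$ be as in Lemma~\ref{lem:estimate}, and let $\theta\in[0,1]$. Start $\mathcal{A}_r$ in the location $(0,0,\lfloor\lambda r\theta\rfloor)$ with $\eta(y)=1-g$, where $g\in[0,\gamma]$. The acceptance probability is a continuous function $f_\theta(g)$ of $g$ alone. It satisfies $f_\theta(g)\le\frac14$ if $g\le\theta-2\sigma$, and $f_\theta(g)\ge\frac34$ if $g\ge\theta+2\sigma$.
\end{proposition}
\begin{proof}
Put $a:=-1$ and $b:=g-1$. Until the automaton accepts, it resets $x$ at the times $a_1,\dots,a_r$, whatever $\eta(x)$ is, and $y$ at the times $b_1,\dots,b_r$. As $a_n\le b_n\le a_{n+1}$, it never enters the sink. An event finds $i>j$ exactly when it lies in some $(a_n,b_n]$ with $1\le n\le r$. So the run accepts if and only if $Z_r(a,b)>\lambda r\theta$. The two inequalities follow from Lemma~\ref{lem:estimate} and Chebyshev's inequality, and continuity follows from Lemma~\ref{lem:coupling}.
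\end{proof}

\section{Optimal Lipschitz Constants and Grids}

\subsection{Lipschitz Constants}

Let $\mathsf{Lip}(\lambda,\delta)$ be the least $M$ such that $|f(\eta)-f(\eta')|\le M\|\eta-\eta'\|_\infty$ for all $f\in\Fl$ and all $\delta$-separated $\eta,\eta'$ that lie in a common open region.

\begin{theorem}\label{thm:lip}
Let $k\ge2$. Uniformly in $\lambda\ge1$ and $0<\delta\le1/(k+2)$,
\[
\mathsf{Lip}(\lambda,\delta)=\Theta\big(\min\{\lambda,\ \lambda^{3/4}\delta^{-1/4}\}\big).
\]
An explicit upper bound is $\min\{k\lambda T,\ 26k^{3/2}(\lambda T)^{3/4}\delta^{-1/4}\}$.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} Lemma~\ref{lem:coupling} gives the bound $k\mu$, which is at most $k\mu^{3/4}\delta^{-1/4}$ if $\mu\delta\le1$. If $\mu\delta\ge1$, then $\varphi'(\delta)\le\frac{13}2\sqrt k\,\mu^{3/4}\delta^{-1/4}$. Corresponding gaps of $\eta$ and $\eta'$ differ by at most $2\|\eta-\eta'\|_\infty$. So Proposition~\ref{prop:main} gives
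\[
\mathsf{Lip}(\lambda,\delta)\le2(k+1)\varphi'(\delta)\le26k^{3/2}\mu^{3/4}\delta^{-1/4}.
\]

\textbf{Lower bound.} Let $\eta(y)=1-g$ with $g\in[\delta,2\delta]$, and give the other clocks the values $1-3\delta,\dots,1-(k+1)\delta$. These valuations are $\delta$-separated and lie in one open region. If $\lambda\delta<64$, then the acceptance probability of $\mathcal{A}_0$ has slope at least $e^{-128}\lambda$ in $g$. If $\lambda\delta\ge64$, we use Proposition~\ref{prop:test} with $\gamma=2\delta$. Then
\[
4\sigma=16\cdot2^{1/4}(\lambda\delta)^{-3/4}\,\delta\le\delta .
\]
For $\theta=\delta+2\sigma$ we obtain $f_\theta(\delta+4\sigma)-f_\theta(\delta)\ge\frac12$. Hence $\mathsf{Lip}(\lambda,\delta)\ge1/(8\sigma)\ge\frac1{40}\lambda^{3/4}\delta^{-1/4}$.
\end{proof}

\subsection{Grids}

\begin{definition}
A finite set $G\subseteq[0,T]^k$ is an \emph{$\epsilon$-grid} for a class of functions if for every $\eta\in[0,T]^k$ there is an $\hat\eta\in G$ such that $|f(\eta)-f(\hat\eta)|\le\epsilon$ for all $f$ in the class.
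\end{definition}

\begin{theorem}\label{thm:grid}
Let $k\ge2$. Uniformly in $\lambda\ge1$ and $0<\epsilon<\frac14$, the smallest $\epsilon$-grid for $\Fl$ has
\[
\Theta\big((\lambda^{3/4}/\epsilon)^k\big)
\]
points. The lower bound already holds for the functions $\prob(s,q,\cdot)$ of the one-state CTMC and a single DTA with $O(\lambda^2)$ locations $q$.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} By Lemma~\ref{lem:cover}, partition each open region into cells of $d_\varphi$-diameter at most $\epsilon/2$, and choose one point in every cell. By Lemma~\ref{lem:coupling}, every valuation can be replaced by a generic one with error at most $\epsilon/2$, simultaneously for all $f\in\Fl$. By Proposition~\ref{prop:main}, passing to the chosen point of its cell adds at most $\epsilon/2$.

\textbf{Lower bound.} Use Proposition~\ref{prop:test} with $\gamma=1$, so that $r=\lceil\sqrt\lambda\,\rceil$ and $\sigma=4\lambda^{-3/4}$. Call two points of $[0,1]$ \emph{far} if one of the functions $f_\theta$, or the function $1-e^{-\lambda g}$, differs on them by more than $2\epsilon$. Suppose that one of these functions increases by at least $\frac12$ across an interval. By continuity, we can then pick at least $1/(6\epsilon)$ pairwise far points in the interval, with values spaced $3\epsilon$ apart.

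If $\sigma\le\frac18$, consider the intervals $[8j\sigma,(8j+4)\sigma]$ for $0\le j<\lfloor1/(8\sigma)\rfloor$. There are at least $1/(16\sigma)$ of them. The function $f_{(8j+2)\sigma}$ increases by at least $\frac12$ across the $j$-th interval. The function $f_{(8j+6)\sigma}$ shows that all points of the $j$-th interval are far from all points of later ones. If $\sigma>\frac18$, then $\lambda^{3/4}<32$, and we use the single interval $[0,1]$ with the function $1-e^{-\lambda g}$. In both cases we obtain a set $P$ of at least $\lambda^{3/4}/(384\epsilon)$ pairwise far points.

For each of the $k$ clocks, take copies of $\mathcal{A}_0$ and $\mathcal{A}_r$ in which this clock plays the role of $y$ and another clock plays the role of $x$. Their disjoint union has $O(\lambda r^2)=O(\lambda^2)$ locations. Consider the $|P|^k$ valuations with $1-\eta(y)\in P$ for all clocks $y$. Any two of them differ on some clock, so their acceptance probabilities from some location differ by more than $2\epsilon$. Hence they need different grid points.
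\end{proof}

\begin{remark}
The equidistant grid with spacing $1/m$ used in~\cite{Fu} does not attain this bound. On that grid, the acceptance probability of $\mathcal{A}_0$ is either $0$ or at least $1-e^{-\lambda/m}$, while off the grid it takes all values in between. So an $\epsilon$-grid of this form satisfies $1-e^{-\lambda/m}\le2\epsilon$, which gives $m\ge\lambda/(4\epsilon)$ for $\epsilon<\frac14$. Together with Lemma~\ref{lem:coupling}, this shows that the smallest equidistant $\epsilon$-grid has $\Theta((\lambda/\epsilon)^k)$ points.\qed
\end{remark}

\section{Arbitrary Representations}

Rounding to a grid is only one way of representing a function. In this section we allow any linear method and any encoding.

\begin{definition}
A set $\mathcal{H}$ of real functions on $[0,T]^k$ \emph{$\epsilon$-approximates} $\Fl$ if for every $f\in\Fl$ there is an $h\in\mathcal{H}$ with $\sup|f-h|\le\epsilon$. We denote by $\mathsf{Dim}_\epsilon(\lambda)$ the least dimension of a linear space with this property, and by $\mathsf{Bits}_\epsilon(\lambda)$ the least value of $\log_2|\mathcal{H}|$ for a finite set with this property.
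\end{definition}

The first quantity counts the basis functions needed by interpolation, finite elements or polynomial expansions, when the basis depends only on $k,T,\lambda$ and $\epsilon$. The second is the worst-case length of any description from which an approximation can be recovered without access to the CTMC and the DTA.

Both quantities turn out to have the exponent $3k/4-1/4$. Intuitively, a valuation consists of $k+1$ time points, namely the $k$ reset times and the present, and $k$ clocks can renew only $k$ of them. The remaining point is measured with precision $\lambda^{-1/2}$ only. Since the automaton may decide during the run which point to give up, we first decompose the acceptance probability.

\subsection{Decomposition by the First Reset}

Fix an open region, and join the ends of $[0,1]$ to form a circle. The circle carries $k+1$ \emph{marks}: the mark $0$ at the point $0$, and a mark $x$ at the position of each clock $x$. Every mark is adjacent to two gaps. A transfer between these two gaps is called a \emph{move} of the mark.

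For a clock $x$, define a function $\chi_x$ on the circle as follows. On each of the two gaps adjacent to $x$, it is $0$ on the third nearest to $x$, it is $1$ on the farthest third, and it interpolates affinely on the middle third. On all other gaps it is $1$. If $\tau<T$, let $x^*$ be the first clock, in some fixed order, among those reset at $\tau$. Define the weights
\[
W_x:=\mathbf{1}\{\tau<T,\ x^*=x\}\cdot\chi_x(\fr(\tau)),\qquad W_0:=1-\sum_{x\in\mathcal{X}}W_x .
\]
On the region, the acceptance probability is the sum of the functions $f_m:=f_{W_m}$ over all $k+1$ marks $m$.

\begin{proposition}\label{prop:move}
If $\eta'$ arises from $\eta$ by a move of the mark $m$, and $g_i$ and $g_i'$ denote the gap lengths of $\eta$ and $\eta'$, then
\[
|f_m(\eta)-f_m(\eta')|\le22\sqrt\mu\,\sum_i\Big|\sqrt{g_i}-\sqrt{g_i'}\Big| .
\]
\end{proposition}
\begin{proof}
Let $i$ and $j$ be the gaps adjacent to $m$. By the subdivision argument at the end of the proof of Proposition~\ref{prop:main}, it suffices to show that a move of size $d\le\min\{g_i,g_j\}/6$ satisfies
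\begin{equation}\label{eq:move}
|f_m(\eta)-f_m(\eta')|\le11\,d\sqrt\mu\,\big(g_i^{-1/2}+g_j^{-1/2}\big).
\end{equation}

Let $I$ be the arc around $m$ formed by the nearest thirds of these two gaps. Let $v$ be the continuous function on the circle that vanishes at $0$, is affine on each of the two thirds, is constant outside $I$, and moves the positions of $\eta$ to those of $\eta'$ under $u\mapsto u+v(u)$. Thus, if $m$ is a clock, $v$ equals $\pm d$ at $m$ and $0$ outside $I$. If $m=0$, then $v$ equals $\pm d$ outside $I$. In both cases $|v'|\le\frac12$ and $\int_0^1(v')^2=3d^2(1/g_i+1/g_j)$. Let $\psi(t):=t+v(\fr(t))$. By Lemma~\ref{lem:run}, the run from $\eta$ on $(\Pi,U)$ and the run from $\eta'$ on $(\psi(\Pi),U)$ use the same rules.

For the first run, let $Y$ be the value of $\prob$ at the state, location and valuation reached just after time $\min\{\tau,T\}$. By the strong Markov property, $f_m(\eta)=\E[W_mY]$. Let $W_m'$ and $Y'$ be the corresponding quantities for the second run. They depend only on $U$ and block $0$ of $\psi(\Pi)$, up to a null event. Lemma~\ref{lem:cost}, applied with $v_0=v$ and $v_n=0$ for $n\ge1$, therefore gives
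\begin{equation}\label{eq:first}
\big|f_m(\eta')-\E[W_m'Y']\big|\le2d\sqrt\mu\,\big(g_i^{-1/2}+g_j^{-1/2}\big).
\end{equation}

We claim that $Y=Y'$ whenever $W_m>0$. The two runs have the same state and location, so we only have to compare the valuations.

\textbf{Case 1}: $\tau>T$. In both runs all clocks exceed $T$ at time $T$, and no guard distinguishes such values.

\textbf{Case 2}: $\tau<T$ and $m$ is a clock. Then $m$ is reset at $\tau$ and $\chi_m(\fr(\tau))>0$, so $\fr(\tau)\notin I$. Hence $\psi$ fixes $\tau$ and the initial reset times of all other clocks. The two valuations are equal.

\textbf{Case 3}: $\tau<T$ and $m=0$. Then $\chi_{x^*}(\fr(\tau))<1$. Every $\chi_x$ equals $1$ on the two thirds adjacent to the mark $0$, so again $\fr(\tau)\notin I$. Hence $\psi$ shifts $\tau$ and all initial reset times by the same amount. The two valuations are equal.

As $\tau=T$ has probability zero, the claim holds almost surely. It implies $|W_m'Y'-W_mY|\le|W_m'-W_m|$.

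It remains to compare the weights. The map $u\mapsto u+v(u)$ takes each gap of $\eta$ onto the corresponding gap of $\eta'$. On gaps other than $i$ and $j$ it is a translation, so there the weight does not change. In gap $i$, both the length of the gap and the distance of a point from the end opposite to $m$ change by at most $d$. So the relative position changes by at most $2d/(g_i-d)\le3d/g_i$, and the weight changes by at most $9d/g_i$. The probability that $\tau<T$ and $\fr(\tau)$ lies in gap $i$ is at most $\min\{1,\mu g_i\}\le\sqrt{\mu g_i}$. The same holds for gap $j$. Hence
\[
\E|W_m'-W_m|\le9d\sqrt\mu\,\big(g_i^{-1/2}+g_j^{-1/2}\big).
\]
Together with~\eqref{eq:first}, this proves~\eqref{eq:move}.
\end{proof}

\begin{remark}
If $k=1$, every transfer is a move of both marks. Proposition~\ref{prop:move} then gives $\mathsf{Lip}(\lambda,\delta)=O(\sqrt{\lambda/\delta})$ and $\epsilon$-grids with $O(\sqrt\lambda/\epsilon)$ points. So Theorems~\ref{thm:lip} and~\ref{thm:grid} do require two clocks.\qed
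\end{remark}

\subsection{Dimension and Number of Bits}

\begin{theorem}\label{thm:dim}
Let $k\ge1$ and $0<\epsilon<\frac12$. For $\lambda\ge1$,
\[
\mathsf{Dim}_\epsilon(\lambda)=\Theta\big(\lambda^{(3k-1)/4}\big)\qquad\text{and}\qquad\mathsf{Bits}_\epsilon(\lambda)=\Theta\big(\lambda^{(3k-1)/4}\big),
\]
where the constants depend on $k$, $T$ and $\epsilon$.
\end{theorem}
\begin{proof}
\textbf{Upper bound.} Put $\epsilon':=\epsilon/(4k+4)$. Fix an open region and a mark $m$ with adjacent gaps $i$ and $j$. Describe a valuation in the region by the pair $(\bar{\mathbf{g}},z)$, where $\bar{\mathbf{g}}\in\Sigma_{k-1}$ is obtained by merging these two gaps and $z:=g_i/(g_i+g_j)\in(0,1)$.

For $0\le z\le1$ we have $|\varphi(zg)-\varphi(zg')|\le|\varphi(g)-\varphi(g')|$. By Proposition~\ref{prop:main}, changing $\bar{\mathbf{g}}$ to $\bar{\mathbf{g}}'$ with $z$ fixed therefore changes $f_m$ by at most $2d_\varphi(\bar{\mathbf{g}},\bar{\mathbf{g}}')$. Changing $z$ to $z'$ with $\bar{\mathbf{g}}$ fixed is a move of $m$. By Proposition~\ref{prop:move}, it changes $f_m$ by at most $22\sqrt\mu\,|\omega(z)-\omega(z')|$, where $\omega(z):=\sqrt z-\sqrt{1-z}\in(-1,1)$.

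Partition $\Sigma_{k-1}$ by Lemma~\ref{lem:cover} into cells of diameter at most $\epsilon'/4$, and partition the range of $\omega$ into intervals of length at most $\epsilon'/(44\sqrt\mu)$. The product partition of the region has
\[
O\big((\lambda^{3/4}/\epsilon)^{k-1}\cdot\lambda^{1/2}/\epsilon\big)=O\big(\lambda^{(3k-1)/4}\epsilon^{-k}\big)
\]
cells, and $f_m$ varies by at most $\epsilon'$ on each. The partition does not depend on the CTMC or the DTA. So $f_m$ is within $2\epsilon'$ of a step function on this partition whose values are multiples of $\epsilon'$ in $[0,1]$.

Summing over all marks and all open regions, we approximate every $f\in\Fl$ within $\epsilon/2$ on the generic valuations. The approximation is a linear combination of $O(\lambda^{(3k-1)/4}\epsilon^{-k})$ fixed indicator functions, and each coefficient takes one of $O(1/\epsilon)$ values. To cover all of $[0,T]^k$, compose it with a fixed map that sends each valuation to a generic one at distance at most $\epsilon/(2k\mu)$. By Lemma~\ref{lem:coupling} this adds an error of at most $\epsilon/2$. Both upper bounds follow.

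\textbf{Lower bound.} Choose $K$ such that $4k/K^2<\frac12-\epsilon$. Let $P_0$ be the set of multiples of $K\lambda^{-1/2}$ in $[0,1/k]$. For $1\le i<k$, let $P_i$ be the set of multiples of $4K\lambda^{-3/4}$ in $[0,1/k]$. The set $P:=P_0\times\dots\times P_{k-1}$ has $\Omega(\lambda^{(3k-1)/4})$ elements. Name the clocks $x_1,\dots,x_k$, and identify $(g_0,\dots,g_{k-1})\in P$ with the valuation
\[
\eta(x_i)=1-(g_0+\dots+g_{i-1})\qquad(1\le i\le k).
\]

For each subset $J\subseteq P$ we build a DTA. Let $r:=\lceil\sqrt\lambda\,\rceil$. The automaton renews every clock $r$ times, and it stores in its location how often each clock has been reset. It also keeps $k$ counters:
\begin{itemize}\itemsep0pt
\item $C_0$ counts the events strictly before the first reset of $x_1$;
\item for $1\le i<k$, $C_i$ counts the events before which $x_i$ has been reset more often than $x_{i+1}$.
\end{itemize}
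When all renewals are complete, it rounds $C_0/\lambda$ to a nearest element of $P_0$, and $C_i/(\lambda r)$ to a nearest element of $P_i$. It accepts if and only if the resulting vector lies in $J$. Stopping the counters at $\lceil\lambda r\rceil$ does not affect the rounded values, so finitely many locations suffice.

Start this DTA from $(g_0,\dots,g_{k-1})\in P$, and consider the counters without the cutoff. Then $C_0$ is Poisson distributed with mean $\lambda g_0$, so $\|C_0/\lambda-g_0\|_2\le\lambda^{-1/2}$. For $i\ge1$ we have $C_i=Z_r(-\eta(x_i),-\eta(x_{i+1}))$, so Lemma~\ref{lem:estimate} with $\gamma=1$ gives $\|C_i/(\lambda r)-g_i\|_2\le4\lambda^{-3/4}$. By Chebyshev's inequality, each rounded value is wrong with probability at most $4/K^2$. Hence the acceptance probability is greater than $\frac12+\epsilon$ on $J$ and less than $\frac12-\epsilon$ on $P\setminus J$.

Now let $\mathcal{H}$ $\epsilon$-approximate $\Fl$. For every $J$ it contains a function $h$ such that $h-\frac12$ is positive on $J$ and negative on $P\setminus J$. Thus $|\mathcal{H}|\ge2^{|P|}$. If $\mathcal{H}$ is a linear space, add the constant functions to it and restrict to $P$. The resulting subspace of $\mathbb{R}^P$ contains vectors of every strict sign pattern, so no nonzero vector is orthogonal to it. Hence $\dim\mathcal{H}\ge|P|-1$. Also $\dim\mathcal{H}\ge1$, because the constant function $1$ belongs to $\Fl$. So $\dim\mathcal{H}\ge|P|/2$.
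\end{proof}

\section{Conclusion and Future Work}

For a fixed number $k\ge2$ of clocks and bounded guard constants, we have determined how the worst-case sensitivity of acceptance probabilities grows with the exit rates. At a fixed distance from the region boundaries, the Lipschitz constant of~\cite{Fu} can be lowered to order $\lambda^{3/4}$ and no further. At a fixed small error, equidistant grids have size of order $\lambda^k$, optimal grids have size of order $\lambda^{3k/4}$, and optimal representations have size of order $\lambda^{(3k-1)/4}$.

Three questions remain open. The first is whether the equations of~\cite{CHKM,Fu} can be solved directly in a space of the optimal dimension; this would require control of the errors that accumulate along a run. The second is the optimal dependence on $k$ and $T$, which our lower bounds do not address. The third is the optimal exponent when the DTA is fixed and only the CTMC varies, since our measuring automata keep their counts in their locations.

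\end{document}
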